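# Passes and Depth in Sparse Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-entmax mappings connect softmax (α = 1) to sparsemax (α = 2), and α is usually read as a sparsity parameter. We show that it also determines how much sequential computation an attention head performs. Normalizing entmax to accuracy δ with $S$ bits of memory takes $\log\lambda/\log\frac1{\alpha-1}+O(1)$ passes over the scores for $1<\alpha<2$, where $\lambda=\log(1/\delta)/\log S$. It takes $\Theta(\sqrt\lambda)$ passes for sparsemax and $\Theta(\lambda)$ passes for $\alpha>2$. A transformer can put this work to use. For every $\kappa>0$ we give a multi-hop lookup task on which the optimal depth of small, log-precision, causal α-entmax transformers is exactly $\lceil\kappa\log\frac1{\alpha-1}\rceil$, for all $\alpha\in(1,2)$ except the jumps of this function. On the same task softmax needs unbounded depth, while one sparsemax head suffices. All lower bounds are unconditional.

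## 1 Introduction

Sparse probability mappings are an established alternative to softmax in sequence models. Peters, Niculae and Martins (2019) introduced **α-entmax** attention, which interpolates between softmax and sparsemax (Martins and Astudillo, 2016). It has since been used in transformers (Correia et al., 2019) and long-context language models (Vasylenko et al., 2026).

However, entmax is defined implicitly, through a **threshold** that depends on all the scores. Peters et al. find it by bisection or sorting. Memory-efficient implementations find it by scanning the keys several times (Gonçalves et al., 2025, 2026), whereas softmax needs one scan. How many scans are necessary? And does a model gain anything from the work spent on them?

We answer both questions, and the same quantity governs the two answers. Between softmax and sparsemax, the number of passes needed to find the threshold is asymptotically the number of dependent lookups that one head can perform (Table 1).

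| mapping | passes to normalize | layers for $K$ lookups |
|---|---|---|
| softmax | $1$ | $K$ |
| $1<\alpha<2$ | $\log_q\lambda+O(1)$ | $\lceil(1+o(1))K/\log_q\Lambda\rceil$ |
| sparsemax | $\Theta(\sqrt\lambda)$ | $1$ |
| $\alpha>2$ | $\Theta(\lambda)$ | $1$ |

*Table 1: Optimal passes and depth, with $q=1/(\alpha-1)$. The last column is for transformers of size $W$ on $n$ tokens, with $\Lambda=\log n/\log W$ and $K=\Lambda^{o(1)}$.*

We make three contributions:

- We determine the **pass complexity of entmax** for every α (Theorem 1). For $1<\alpha<2$, our algorithm is optimal up to an additive constant.
- We show that **the threshold can follow a chain of pointers**, and that a single attention weight reveals the whole chain (Proposition 2).
- We obtain the **optimal transformer depth as a function of α** on a lookup task (Theorem 2). This separates every two members of the family in $[1,2]$.

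## 2 Background

**Notation.** We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max\{a,0\}$. Logarithms are in base 2 unless marked. The input length $n$ is sufficiently large. Fix a precision $B=O(\log n)$ with $B\ge2\log n$. A *word* is a multiple of $2^{-B}$ of absolute value at most $2^B$. Implicit constants, and the generic constant $C$, depend only on α and on the bound for $B/\log n$.

**The entmax mapping.** For $\alpha>1$, put $q=1/(\alpha-1)$. Given scores $z\in\mathbb R^n$, define the *scaled scores* $x_j=z_j/q$ and
$$F(t)=\sum_j[x_j-t]_+^q .$$
Then $\alpha\text{-entmax}(z)_j=[x_j-\tau]_+^q$, where τ is the unique solution of $F(\tau)=1$ (Peters et al., 2019, Lemma 2). For $\alpha=1$ the mapping is softmax.

All terms of $F$ are monotone. Using $t$ in place of τ therefore changes the weights by exactly $|F(t)-1|$ in $\ell_1$ norm. We call $t$ **δ-accurate** if $|F(t)-1|\le\delta$.

**Streaming.** A streaming algorithm reads the words $z_1,\dots,z_n$ in order, in one or more passes. It keeps $S$ bits between reads, and its output is a function of its final memory. Its computation is otherwise unrestricted. A randomized algorithm has free random bits and must succeed with probability $2/3$ on each input.

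**Transformers.** Following Sanford et al. (2023) and Chen et al. (2024), we allow arbitrary position-wise maps. Each position starts with a state determined by its token and its index. In each layer, every head maps the states to query, key and value vectors of words. Its output at position $i$ is the average of the values at positions $j\le i$, weighted by α-entmax of the query–key inner products. Each new state is a function of the old state and the head outputs at that position. The answer is read from the last position.

The transformer has **size** $W$ if, at each position and layer, the state takes at most $W$ bits, and so do all the queries, keys and values together. Each coordinate of a head output is delivered as some word within $2^{-B}$ of its exact value. A transformer **solves** a task if it is correct on every input under every such rounding.

## 3 The Cost of Sparse Normalization

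### 3.1 Three regimes

**Theorem 1.** *Fix $\alpha>1$. Let $\delta\ge1/n$ and $S\ge\log^{10}n$, and suppose that $\lambda=\log(1/\delta)/\log S\ge2$. The least number of passes needed to find a δ-accurate threshold with $S$ bits is*
$$\begin{cases}\log_q\lambda\pm O(1),&1<\alpha<2,\\ \Theta(\sqrt\lambda),&\alpha=2,\\ \Theta(\lambda),&\alpha>2.\end{cases}$$
*The upper bounds are deterministic. The lower bounds hold for randomized algorithms.*

In this range of accuracies, the **optimal worst-case order of convergence** for $1<\alpha<2$ is thus exactly $1/(\alpha-1)$. For 1.5-entmax, each further pass can double the number of correct digits. No method sustains a higher order uniformly over inputs, however many derivatives it uses.

### 3.2 A pass-optimal algorithm

Let $\nu(t)=\#\{j:x_j\ge t\}$. The difficulty for a root finder is that many scores may lie close to τ, where they make $F$ non-smooth. We first find *anchors*: a short list of scores between which ν changes by at most a factor of two. This lets us weigh the scores near τ against an equal number of scores above them. A *bracket* is an interval known to contain τ.

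**Algorithm 1.** Compute the α-entmax threshold, with $\eta=S^{-1/2}$.

1. Find the anchors (Lemma 1).
2. Let $a^\star$ be the smallest anchor with $F(a^\star)\le1$. Let $a'$ be the next smaller anchor, or $-\infty$ if there is none. Set $k=\nu(a^\star)$, and start from the bracket $[\max\{a',a^\star-k^{-1/q}\},\,a^\star]$.
3. If $q<1$, repeatedly cut the bracket into $\lceil1/\eta\rceil$ equal parts and keep the one containing τ.
4. If $q=1$, alternate two steps. Cut the bracket so that at most an η fraction of its interior scores remain. Then shrink it using a linear approximation of $F$.
5. If $q>1$, cut the bracket once on a geometric grid approaching $a^\star$. Then repeatedly shrink it using the Taylor polynomial of $F$ of degree $\lceil q\rceil-1$.
6. Return the right endpoint.

**Proposition 1.** *Algorithm 1 attains the upper bounds of Theorem 1. It does so for all $\delta\ge n^{-O(1)}$ and all fixed-point scores of $O(\log n)$ bits.*

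The details and the proof are in Appendix A.

### 3.3 The threshold can follow pointers

Consider the complete $m$-ary tree of height $L$. Its nodes at level $\ell\in[L]$ are the strings $v\in[m]^{\ell-1}$, and its leaves are the strings in $[m]^L$. A *labelling* $Z$ assigns a digit in $[m]$ to each node. Its *path* is given by $d_\ell=Z(d_1\cdots d_{\ell-1})$.

We represent each node at level ℓ by $g$ scores, each repeated $\mu_\ell$ times. The scores of a node depend only on the node and its own label. We use two choices of multiplicities, and each comes with a precision exponent $E=E(L)\ge L+2$:

| multiplicities | $q>1$ | $q=1$ | $q<1$ |
|---|---|---|---|
| plain, $\mu_\ell=1$ | $E=A'Lq^L$ | $E=A'L^2$ | $E=A'L^2$ |
| weighted, $\mu_\ell=m^{L-\ell}$ | $E=A'q^L$ | $E=A'L^2$ | $E=A'L$ |

Here $A'$ is a large constant depending on α. Call $g$ *admissible* if it is odd when $q$ is an even integer, and even otherwise.

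**Proposition 2.** *Let $g$ be admissible and sufficiently large, with $E\log m\le g\le m$. There are numbers $x_0$ and $x_i(v,d)$ in $[-1,1]$, for $i\in[g]$, nodes $v$ and digits $d$, with the following property.*

*Given a labelling $Z$, form the list of scaled scores consisting of $x_0$ and $\mu_\ell$ copies of each $x_i(v,Z(v))$, where ℓ is the level of $v$. Perturb each entry by at most $m^{-E}$, and append any number of entries that are at most $-1$. Then the α-entmax weight of $x_0$, known to within $m^{-E}$, determines the path of $Z$.*

The construction is in Appendix B. The scores of a node are the horizontal coordinates of a small regular polygon, rotated by an angle that encodes the label. If τ is near the center of the polygon, the rotation steers τ toward the chosen child. If τ is far away, the rotation has almost no effect, because it preserves the first $g-1$ moments of the scores.

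**Proof of Theorem 1.** Proposition 1 gives the upper bounds. For the lower bounds, we may assume that λ exceeds a large constant.

Use weighted multiplicities, $m=S^5$, and an admissible $g\in\{\lceil\log^2n\rceil,\lceil\log^2n\rceil+1\}$. Let $L$ be the largest integer with $E(L)\le\lambda/5$. In the three regimes, $L$ is $\log_q\lambda-O(1)$, $\Omega(\sqrt\lambda)$ and $\Omega(\lambda)$. We have $m^{-E}\ge\delta\ge1/n$, so Proposition 2 applies and tolerates rounding the scores to words. Its list has at most $1+gLm^{L-1}\le m^E\le n$ entries.

Stream $x_0$ and some padding, followed by the levels in the order $L,L-1,\dots,1$. A δ-accurate threshold gives the weight of $x_0$ to within δ, and hence gives $d_L$. By Lemma 3 in Appendix C, a deterministic algorithm with fewer than $L$ passes finds $d_L$ for at most a fraction $1/m+L^2\sqrt{S/m}<2/3$ of the labellings. Averaging over the random bits extends this to randomized algorithms. ∎

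## 4 The Power of Sparse Attention

The previous section used pointer following to show that entmax is expensive. We now use it to save layers.

### 4.1 A lookup task and its optimal depth

Fix a size bound $W$ with $\log^{10}n\le W\le n^{o(1)}$, and put $\Lambda=\log n/\log W$. Let $2\le K=o(\Lambda^{1/3})$, and set
$$N=W^5,\qquad m=N^{K+1},\qquad G=\lceil\log^2n\rceil+1 .$$

An instance of **$K$-hop lookup** consists of a query $u\in[N]^K$ and tables $Z_\ell:[N]^\ell\times[m]^{\ell-1}\to[m]$ for $\ell\in[K]$. The answer is $d_K$, where
$$d_\ell=Z_\ell(u_1,\dots,u_\ell,\;d_1,\dots,d_{\ell-1}).$$

The prompt begins with padding. It continues with one block of tokens for each of $Z_K,\dots,Z_1$, in that order, and ends with the single token $u$. Each block lists its table in a fixed order, writing every entry $G$ times. The blocks take $W^{O(K^2)}=n^{o(1)}$ tokens, and each token has $O(\log n)$ bits. The task does not depend on α.

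**Theorem 2.** *Let $\mathsf D_\alpha$ be the least depth of an α-entmax transformer of size $W$ that solves $K$-hop lookup. For fixed α and large $n$:*

1. $\mathsf D_1=K$.
2. *If $1<\alpha<2$, then*
$$\frac{K}{\log_q\Lambda+C}\;\le\;\mathsf D_\alpha\;\le\;\left\lceil\frac{K}{\log_q(\Lambda/K^2)-C}\right\rceil .$$
3. *If $\alpha\ge2$, then $\mathsf D_\alpha=1$.*

*The upper bounds use one head per layer and size $O(K\log n)$.*

Taking $K$ proportional to $\log\Lambda$ makes the two bounds in the second item meet.

**Corollary 1.** *Fix $\kappa>0$ and let $K=\lceil\kappa\log\Lambda\rceil$. If $1<\alpha<2$ and $\kappa\log\frac1{\alpha-1}$ is not an integer, then for all large $n$,*
$$\mathsf D_\alpha=\left\lceil\kappa\log\frac1{\alpha-1}\right\rceil .$$

For example, with $\kappa=2.2$ the optimal depths for $\alpha=1.25,\ 1.5,\ 1.6,\ 2$ are $5,\ 3,\ 2,\ 1$.

For $1<\alpha<\alpha'<2$, the ratio $\mathsf D_\alpha/\mathsf D_{\alpha'}$ approaches $\log(\alpha-1)/\log(\alpha'-1)>1$ as κ grows. At sparsemax the gap is unbounded. With $W=\log^{10}n$ and $K=\lfloor\Lambda^{1/3}/\log\Lambda\rfloor$, **one sparsemax head** solves a task that needs $(\log n)^{1/3-o(1)}$ layers of 1.5-entmax, or of any other fixed $\alpha<2$.

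### 4.2 From layers to passes

A **one-pass network** with $S$ bits keeps an $S$-bit state at each position, initially a function of the token and its index. In each layer, position $i$ loads its state into an $S$-bit register. It then scans the current states of positions $1,\dots,i$ in order, updating the register by arbitrary rules. The final register becomes its new state.

**Proposition 3.** *A one-pass network with $W^3$ bits and fewer than $K$ layers is correct on fewer than half of the instances of $K$-hop lookup.*

This goes beyond a streaming bound, since every token may preprocess the tokens before it. We prove it in Appendix C.

**Proof of Theorem 2.** *Lower bounds.* A softmax layer can be evaluated in one scan, by keeping a running maximum and rescaled sums to $O(\log n)$ bits (Milakov and Gimelshein, 2018). With a permitted rounding, it is therefore one layer of a one-pass network. Proposition 3 gives $\mathsf D_1\ge K$.

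For $1<\alpha<2$, let every position run Algorithm 1 for all of its heads in parallel, with $W$ bits per head and $\delta=2^{-2B-3}$. One more scan accumulates the weighted values to within $2^{-B-1}$ and rounds them to the nearest words. There are at most $W$ heads, so this fits in $W^3$ bits. Each entmax layer is thus replaced by $\log_q\Lambda+O(1)$ one-pass layers, and Proposition 3 gives the bound.

*Upper bounds for $\alpha>1$.* Use plain multiplicities and an admissible $g\in\{G-1,G\}$. Suppose that $E(L)\log m\le\log n$, and that the last position knows $u$ and $d_1,\dots,d_h$, with $h+L\le K$. We show that one head gives it the next $L$ digits.

Consider a token of table ℓ, with $h<\ell\le h+L$. Let it have address $(u',d')$, entry $d$, and repetition number $i\le g$. Put $v=d'_{h+1}\cdots d'_{\ell-1}$, and give the token the score
$$q\,x_i(v,d)-\lceil3q\rceil\Big(\sum_{j\le\ell}(u_j-u'_j)^2+\sum_{j\le h}(d_j-d'_j)^2\Big),$$
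with the first term rounded to a word. The first padding token gets the score $qx_0$, rounded, and the value 1. All remaining tokens get the score $-\lceil3q\rceil$. Every token except the first has value 0.

These scores are inner products of keys with the query vector $\big(1,(u_j,u_j^2)_{j\le K},(d_j,d_j^2)_{j\le h}\big)$. The vectors consist of at most $4K+1$ words. A token with a mismatched address has scaled score at most $-1$. The matching tokens form the list of Proposition 2 for the labelling $v\mapsto Z_\ell(u_{\le\ell},d_{\le h}v)$. The head outputs the weight of $x_0$ to within $2^{-B}\le m^{-E}$, and this determines $d_{h+1},\dots,d_{h+L}$. The other positions keep their states.

It remains to choose $L$. We have $\log m=O(K\log W)$. For $q\le1$, we may take $L=K$, since $K^3=o(\Lambda)$. For $q>1$, every $L\le K$ with $q^L\le\Lambda/(CK^2)$ is allowed. This proves the upper bounds in items 2 and 3.

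*Upper bound for softmax.* In layer ℓ, give each token of table ℓ the score $-\lceil4\log n\rceil$ times the squared distance from its address to $(u_{\le\ell},d_{<\ell})$. Give all other tokens the score $-\lceil4\log n\rceil$. With the table entries as values, the output rounds to $d_\ell$. ∎

## 5 Related Work

**Computing entmax.** Bisection for general α appears in Blondel et al. (2019), and Peters et al. (2019) give a sorting algorithm for $\alpha=1.5$ that holds the scores in memory. The closest algorithms to ours are AdaSplash (Gonçalves et al., 2025), which combines Halley's method with bisection, and AdaSplash-2 (Gonçalves et al., 2026). The latter initializes with a histogram and chooses its solver according to the smoothness of $F$. Algorithm 1 has the same outline. Its rank-based initialization makes the convergence rate uniform over inputs. We know of no earlier pass lower bounds for this problem.

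**Multi-pass streaming.** Lemma 1 is a standard relative-error quantile summary (Munro and Paterson, 1980; Zhang and Wang, 2007). Lemma 3 is a standard pointer-jumping bound (Nisan and Wigderson, 1993; Chakrabarti et al., 2016). We include proofs for completeness. Nested hard instances are familiar from selection and low-dimensional optimization (Guha and McGregor, 2008; Assadi et al., 2019). What Proposition 2 adds is an encoding that works for every real exponent $q$ at the optimal order of precision. The three regimes come from this precision.

**Expressivity of attention.** Vasylenko et al. (2026) show that entmax avoids the dispersion of softmax on long inputs. Chen, Peng and Wu (2024) proved the first unconditional lower bound for multi-layer causal transformers, for a related composition task whose length is doubly exponential in the depth. Proposition 3 follows their strategy of building a product set of inputs and counting the messages needed to keep it indistinguishable. We implement that strategy by conditional resampling, as in the copy lemma of Zhang and Yeung (1998). This gives an average-case bound for a tree-shaped task of length $W^{O(K^2)}$, which the sharp constants require.

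## 6 Conclusion and Future Work

We determined how many passes entmax needs and how many layers it saves. Both are governed by $1/(\alpha-1)$ between softmax and sparsemax, and both change their order of growth at $\alpha=2$.

The results are asymptotic and concern representation at logarithmic precision. They do not show that training finds these constructions, or that a larger α is better on every task. Theorem 1 separates sparsemax from $\alpha>2$, but Theorem 2 does not, and we leave open whether some task separates them in depth.

## References

- S. Assadi, N. Karpov, Q. Zhang. 2019. Distributed and streaming linear programming in low dimensions. arXiv:1903.05617.
- M. Blondel, A. Martins, V. Niculae. 2019. Learning classifiers with Fenchel-Young losses. *AISTATS*.
- A. Chakrabarti, G. Cormode, A. McGregor. 2016. Robust lower bounds for communication and stream computation. *Theory of Computing* 12(10).
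- L. Chen, B. Peng, H. Wu. 2024. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- G. Correia, V. Niculae, A. Martins. 2019. Adaptively sparse Transformers. arXiv:1909.00015.
- N. Gonçalves, M. Treviso, A. Martins. 2025. AdaSplash: Adaptive sparse flash attention. arXiv:2502.12082.
- N. Gonçalves et al. 2026. AdaSplash-2: Faster differentiable sparse attention. arXiv:2604.15180.
- S. Guha, A. McGregor. 2008. Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*.
- A. Martins, R. Astudillo. 2016. From softmax to sparsemax. *ICML*.
- M. Milakov, N. Gimelshein. 2018. Online normalizer calculation for softmax. arXiv:1805.02867.
- J. Munro, M. Paterson. 1980. Selection and sorting with limited storage. *Theoretical Computer Science* 12.
- N. Nisan, A. Wigderson. 1993. Rounds in communication complexity revisited. *SIAM J. Computing* 22.
- B. Peters, V. Niculae, A. Martins. 2019. Sparse sequence-to-sequence models. arXiv:1905.05702.
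- C. Sanford, D. Hsu, M. Telgarsky. 2023. Representational strengths and limitations of transformers. *NeurIPS*.
- P. Vasylenko, H. Pitorro, A. Martins, M. Treviso. 2026. Long-context generalization with sparse attention. *ICLR*.
- Q. Zhang, W. Wang. 2007. An efficient algorithm for approximate biased quantile computation in data streams. *CIKM*.
- Z. Zhang, R. Yeung. 1998. On characterization of entropy function via information inequalities. *IEEE Trans. Information Theory* 44.

# Supplementary Material

## A Analysis of Algorithm 1

### A.1 Anchors

**Lemma 1.** *Let $0<\eta\le1$. One pass with $O(\eta^{-1}\log^4n)$ bits finds $s=O(\eta^{-1}\log^2n)$ scores $a_1>\dots>a_s$, including the largest and the smallest, such that*
$$\nu(t)\le(1+\eta)\,\nu(a_i)\qquad\text{for }a_{i+1}<t\le a_i,$$
*where $a_{s+1}=-\infty$.*

*Proof.* Put $\eta'=\eta/(4\log n)$. To *compress* a multiset, sort it decreasingly and cut it into consecutive groups. A group preceded by $j$ elements has size $\max\{1,\lfloor\eta'j\rfloor\}$, or less if it is the last. Replace each element by the minimum of its group. This leaves $O(\log n/\eta')$ distinct values and preserves the extremes. The new counting function satisfies $\tilde\nu\le\nu\le(1+\eta')\tilde\nu$.

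Keep at most one multiset of each size $2^i$, stored as values with counts. Merge and compress whenever two have the same size. At the end, merge all of them and compress once more. Each score undergoes at most $1+\log n$ compressions, so finally $\tilde\nu\le\nu\le(1+\eta)\tilde\nu$. Take the remaining values as anchors. The claim follows because $\tilde\nu$ is constant on each $(a_{i+1},a_i]$. ∎

### A.2 Proof of Proposition 1

We first argue in exact arithmetic. Step 1 uses Lemma 1 with parameter 1. One pass evaluates $F$ and ν at any stored list of points. Every list below fits in $O(\eta^{-1}\log^4n)\le S$ bits.

Put $\rho=k^{-1/q}$. We have $a'<\tau\le a^\star$ and $k(a^\star-\tau)^q\le1$, so the interval $I$ in step 2 is a bracket. Its width is at most ρ. Exactly $k$ scores are at least $a^\star$, and at most $2k$ exceed the left endpoint of $I$. All later brackets lie in $I$. We write $w$ for the current width.

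**Shrinking a bracket.** Suppose that on a bracket $F$ decreases at rate at least σ, and $|F-P|\le e$ for a known polynomial $P$. Let $\hat t$ minimize $|P-1|$ on the bracket. Then $|P(\hat t)-1|\le|P(\tau)-1|\le e$, so $|F(\hat t)-1|\le2e$ and $|\hat t-\tau|\le2e/\sigma$. We obtain a bracket of width
$$w'\le4e/\sigma.\tag{1}$$

**Case $q<1$.** On a bracket, $F$ varies by at most $2kw^q=2(w/\rho)^q$. Each pass multiplies $w$ by at most η, so $O(\lambda)$ passes suffice.

**Case $q=1$.** On $I$, the function $F$ decreases at a rate between $k$ and $2k$. It is enough to reach $w\le\delta\rho/2$. Initially the interior of the bracket contains at most $k$ scores.

In round $r$, apply Lemma 1 with parameter η to the interior scores. Evaluate $F$ at the resulting anchors, and keep the piece $[a,b]$ that contains τ. By induction, its interior contains at most $\eta^rk$ scores. A third pass computes $P(t)=F(b)+\nu(b)(b-t)$. Only interior scores contribute to $F-P$, so $|F-P|\le\eta^rkw$. By (1), $w'\le4\eta^rw$.

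After $r$ rounds, $w\le4^r\eta^{r(r+1)/2}\rho$. Hence $O(\sqrt\lambda)$ rounds suffice.

**Case $q>1$.** Evaluate $F$ at the points $a^\star-\rho(1+\eta)^{-i}$ for $i=0,1,\dots$, up to the first one within $\delta/(qn)$ of $a^\star$. If τ is at least this last point, then $a^\star$ is δ-accurate, because $F$ is $qn$-Lipschitz on $[\tau,\infty)$. Otherwise we obtain a bracket with right endpoint $a^\star-D$ and width at most $\eta D$, where $D\ge\delta/(2qn)$.

On this bracket, the $k$ scores that are at least $a^\star$ give
$$-F'(t)\ge qkD^{q-1}.$$
For $t\ge\tau$ in the bracket, these scores contribute at most $qF(t)/D\le q/D$ to $-F'(t)$. The other active scores are smaller and number at most $k$, so they contribute no more. The right endpoint of any smaller bracket is therefore $(2qw/D)$-accurate.

Let $s=\lceil q\rceil-1$. The $s$-th derivative of $y\mapsto[y]_+^q$ is Hölder continuous on ℝ with exponent $q-s\in(0,1]$. Its Taylor remainder of degree $s$ over a distance $w$ is thus at most $Cw^q$. One pass computes the Taylor polynomial $P$ of $F$ at the right endpoint. At most $2k$ scores contribute to $F$ or $P$, so $|F-P|\le Ckw^q$. By (1),
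$$w'/D\le C\,(w/D)^q .$$
The quantity $\xi=C^{1/(q-1)}w/D$ starts below $S^{-1/4}$ and satisfies $\xi'\le\xi^q$. Hence $\log_q\lambda+O(1)$ passes suffice.

**Rounding.** Store anchors exactly, through their unscaled scores. Compute everything else to absolute error $n^{-C'}$, rounding new brackets outward and intersecting them with the old ones. If a computed value $F(t)$ is within $\delta/2$ of 1, return $t$. Otherwise all comparisons with 1 are correct. Until the algorithm stops, the quantities $w$, $e$ and σ above are at least $n^{-O(1)}$, with an exponent independent of $C'$. For a large constant $C'$, rounding therefore changes only constant factors in the width bounds. ∎

## B Encoding a Path in the Threshold

Write $\bar q=\min\{q,1\}$. On bounded intervals, $y\mapsto[y]_+^q$ is Hölder continuous with exponent $\bar q$.

### B.1 Rotating a polygon

Define
$$y_i(\theta)=\cos\frac{\theta+2\pi i}{g},\qquad\Phi(\theta,s)=\sum_{i=1}^g[y_i(\theta)-s]_+^q .$$

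**Lemma 2.** *Let $g$ be admissible and sufficiently large. There are $\gamma\ge g^{-C}$ and angles $\theta_0,\theta_1$ such that:*

1. $\Phi(\theta_1,0)-\Phi(\theta_0,0)\ge\gamma$.
2. *If $q<1$, then $|y_i(\theta)|\ge\gamma$ for all $i$ and all θ between $\theta_0$ and $\theta_1$.*
3. *If $|s|\ge3$, then $|\Phi(\theta,s)-\Phi(\theta',s)|\le Cg\,3^{-g}|s|^q$ for all $\theta,\theta'$.*

*Proof.* The function $\Phi(\cdot,0)$ has period $2\pi$. Substituting $\varphi=(\theta+2\pi i)/g$ in each term gives
$$\int_0^{2\pi}\Phi(\theta,0)\cos\theta\,d\theta=g\int_{-\pi/2}^{\pi/2}\cos^q\varphi\,\cos g\varphi\,d\varphi .$$
By Cauchy's beta integral and the reflection formula, the last integral equals
$$\frac{\pi\,\Gamma(q+1)}{2^q\,\Gamma(1+\frac{q+g}2)\,\Gamma(1+\frac{q-g}2)}=\frac{\Gamma(q+1)\,\Gamma(\frac{g-q}2)}{2^q\,\Gamma(1+\frac{g+q}2)}\,\sin\frac{\pi(g-q)}2 .$$
For admissible $g$, the absolute value of the sine is a positive constant. The ratio of gamma functions has order $g^{-q-1}$. Since $\cos\theta$ integrates to zero, the oscillation of $\Phi(\cdot,0)$ is $\Omega(g^{-q})$. This proves item 1 for $q\ge1$.

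If $q<1$, then $g$ is even, and $y_i(\theta)$ can vanish only when $\theta\equiv g\pi/2\pmod{2\pi}$. Delete the ε-neighborhood of this point from the circle. On the remaining arc, $|y_i(\theta)|\ge2\varepsilon/(\pi g)$ for all $i$. The deletion lowers the oscillation by at most $2g\varepsilon^q$. Taking ε to be a sufficiently high power of $1/g$ proves items 1 and 2.

For item 3, Φ vanishes when $s\ge3$. When $s\le-3$,
$$\Phi(\theta,s)=|s|^q\sum_{j\ge0}\binom qj|s|^{-j}\sum_{i=1}^gy_i(\theta)^j .$$
For $j<g$, the inner sum does not depend on θ, since it sums a trigonometric polynomial of degree $j$ over $g$ equally spaced points. The binomial coefficients are bounded, so the remaining terms total at most $Cg3^{-g}|s|^q$. ∎

### B.2 Proof of Proposition 2

**Scales.** The nodes carry $M=g\sum_\ell\mu_\ell m^{\ell-1}$ scores in total. Since $L\le g\le m$, we have $g\le M\le m^{L+1}$. Let $A$ be a large constant. Set $r_1=(2M)^{-1/q}$ and
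$$\frac{r_{\ell+1}}{r_1}=m^{-A}\left(\frac{\mu_\ell}{M}\Big(\frac{r_\ell}{r_1}\Big)^q\right)^{1/\bar q}.\tag{2}$$
There is one exception: for weighted multiplicities and $q<1$, set $r_{\ell+1}=m^{-A}r_\ell$ instead. In all cases $r_{\ell+1}\le m^{-A}r_\ell$.

The ratio $M/\mu_\ell$ is at most $m^{L+1}$ in the plain case and at most $m^{\ell+1}$ in the weighted case. So each step of (2) multiplies $\log_m(r_1/r_\ell)$ by $\max\{q,1\}$ and adds $O(L)$ or $O(\ell)$, respectively. In the exceptional case, each step adds $A$. Also $\log_m(1/r_1)=O(L)$. Summing, in all six cases the finest scale $r=r_{L+1}$ satisfies
$$\log_m(1/r)\le C_A\,E/A',\tag{3}$$
where $C_A$ depends only on $A$ and α. We choose $A'$ after $A$.

**Centers.** Put $c_\emptyset=0$. For $v$ at level ℓ, put $c_{vd}=c_v+5d\,r_{\ell+1}$. Let $J_v=[c_v-r_\ell,c_v+r_\ell]$, where leaves count as level $L+1$. The intervals of the children of $v$ lie within $6mr_{\ell+1}$ of $c_v$, and hence inside $J_v$. They are at least $3r_{\ell+1}$ apart.

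With angle θ, the node $v$ carries the scores $c_v+r_\ell\,y_i(\theta)\in J_v$. Its contribution to $F(t)$ is
$$\mu_\ell\,r_\ell^q\;\Phi\big(\theta,(t-c_v)/r_\ell\big).$$
Give every node the angle $\theta_0$. At $t=0$ the nodes then contribute at most $Mr_1^q=1/2$. Choose $x_0\in[2^{-1/q},1]$ so that $F(0)=1$. Since $r_1$ is small, the slope of $[x_0-t]_+^q$ on $J_\emptyset$ lies between two negative constants.

**Angles.** We define angles $\theta(v,d)$ between $\theta_0$ and $\theta_1$, from the root downward. For a node or leaf $v$, let $F_v$ be the function $F$ for the following configuration. Each proper ancestor $v'$ of $v$ has angle $\theta(v',d')$, where $d'$ leads toward $v$. Every other node has angle $\theta_0$. We maintain the invariant
$$F_v(c_v)=1,$$
which holds at the root.

Let $v$ be at level $\ell\le L$, let $d\in[m]$, and put $h=c_{vd}-c_v\le5mr_{\ell+1}$. We claim that
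$$0\le F_v(c_v)-F_v(c_{vd})\le\tfrac\gamma2\,\mu_\ell r_\ell^q .\tag{4}$$
Assume this for now. By Lemma 2(1), turning the angle of $v$ from $\theta_0$ to $\theta_1$ raises the value at $c_{vd}$ by at least
$$\mu_\ell r_\ell^q\big(\gamma-Cg\,(h/r_\ell)^{\bar q}\big)\ge\tfrac\gamma2\,\mu_\ell r_\ell^q .$$
Here we used $h/r_\ell\le5m^{1-A}$ and $\gamma\ge m^{-C}$. By the intermediate value theorem, some angle $\theta(v,d)$ gives $F_{vd}(c_{vd})=1$. We set
$$x_i(v,d)=c_v+r_\ell\,y_i(\theta(v,d)).$$

**Decoding.** Let $v^\star$ be the leaf reached by a labelling. Before perturbation, its function $F$ differs from $F_{v^\star}$ only in the angles of nodes off the path. If $v$ is such a node, at level ℓ, then $|t-c_v|\ge3r_\ell$ for all $t\in J_{v^\star}$. Also $|t-c_v|\le2r_1\le1$. By Lemma 2(3), these nodes change $F(t)$ by at most $CM3^{-g}\le CMm^{-E}$ in total. The perturbation changes it by at most $CMm^{-\bar qE}$, and the appended entries contribute nothing. By (3), for large $A'$ we obtain
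$$|F-F_{v^\star}|\le r^2\quad\text{on }J_{v^\star}.$$

Now $F_{v^\star}$ equals 1 at the center of $J_{v^\star}$. Because of $x_0$, it decreases at rate $\Omega(1)$. Hence $F>1$ at the left endpoint and $F<1$ at the right endpoint, so $\tau\in J_{v^\star}$.

The intervals of distinct leaves are at least $3r$ apart. The corresponding ranges of $[x_0-\tau]_+^q$ are therefore $\Omega(r)$ apart. Perturbing $x_0$ and reading its weight add an error $O(m^{-E})\le r^2$. The weight thus determines $v^\star$.

**Proof of (4).** The first inequality is monotonicity. On $[0,r_1]$, an increment $h$ lowers $F_v$ by at most $C(h/r_1)^{\bar q}$. Indeed, for $q\ge1$ the slope has magnitude at most $q(Mr_1^{q-1}+1)\le2q/r_1$. For $q<1$ the decrease is at most $(M+1)h^q\le(h/r_1)^q$. Using (2) and $1/M=2r_1^q$, the decrease is at most
$$C\,(5m^{1-A})^{\bar q}\,\mu_\ell r_\ell^q .$$
This proves (4) for large $A$, except for weighted multiplicities with $q<1$.

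In that case, take $A\ge1/(1-q)$. Let $v_j$ be the ancestor of $v$ at level $j$, with $v_\ell=v$. The subtree of $v_j$ carries at most $Lg\mu_j\le m^2\mu_j$ scores. We split the decrease into three parts.

- The subtree of $v$ contributes at most $m^2\mu_\ell h^q$.
- For $j<\ell$, consider the scores in the subtree of $v_j$ but outside the subtree of $v_{j+1}$. They are at distance at least $r_{j+1}$ from $J_v$. For the other children of $v_j$, this follows from the spacing of the intervals. For $v_j$ itself, Lemma 2(2) gives distance at least $\gamma r_j-6mr_{j+1}\ge r_{j+1}$. These scores contribute at most
$$m^2\mu_j\,r_{j+1}^{q-1}h=m^{2+(\ell-j)-A(1-q)(\ell-j-1)}\,\mu_\ell r_\ell^{q-1}h\le m^3\mu_\ell r_\ell^{q-1}h .$$
- The score $x_0$ contributes at most $Ch\le Cr_\ell^{q-1}h$.

The total is at most $Cm^4(h/r_\ell)^q\mu_\ell r_\ell^q$. Since $h/r_\ell\le5m^{1-A}$, this proves (4) for large $A$. ∎

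## C Lower Bounds for Following Pointers

Let $Z$ be a uniformly random table with entries in $[m]$, and let $Y$ be any random variable. Write $\varepsilon_Y(v)$ for the total variation distance between the law of $Z(v)$ given $Y$ and the uniform law. Pinsker's inequality and the independence of the entries give
$$\sum_v\mathbb E\,\varepsilon_Y(v)^2\le\sum_vI(Z(v);Y)\le I(Z;Y).\tag{5}$$

### C.1 Streaming

**Lemma 3.** *Let $Z_\ell$ denote level ℓ of a uniformly random labelling. Suppose that a stream consists of blocks depending only on $Z_L,\dots,Z_1$, respectively and in this order. A deterministic algorithm with $S$ bits and $L-1$ passes outputs $d_L$ with probability at most $1/m+L^2\sqrt{S/m}$.*

*Proof.* Let $\Pi_t$ list the memory contents at the ends of the blocks during the first $t$ passes. It has at most $L^2S$ bits. Fixing an initial segment of this list, or of the path, imposes separate conditions on the separate levels. The levels therefore remain independent.

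Let $e_\ell$ be the expected distance from uniform of the law of $d_\ell$ given $(\Pi_{\ell-1},d_{<\ell})$. Then $e_1=0$. Let $Y$ consist of $\Pi_{\ell-1}$ and the memory contents in pass ℓ up to the end of block $\ell+1$. By independence:

- the law of $Z_\ell$ given $(Y,d_{<\ell})$ is its law given $(\Pi_{\ell-1},d_{<\ell})$;
- the law of $Z_{\ell+1}$ given $(\Pi_\ell,d_{\le\ell})$ is its law given $Y$.

Applying (5) to $Z_{\ell+1}$, together with Cauchy–Schwarz, we get
$$e_{\ell+1}=\mathbb E\,\varepsilon_Y(d_{\le\ell})\le e_\ell+\mathbb E\,\frac1m\sum_{d\in[m]}\varepsilon_Y(d_{<\ell}\,d)\le e_\ell+\sqrt{L^2S/m}.$$
The output is a function of $\Pi_{L-1}$, so it is correct with probability at most $1/m+e_L$. ∎

### C.2 Proof of Proposition 3

Let $S=W^3$. We may assume that the network has exactly $K-1$ layers. Write $s_t(u;Z)$ for the state of the last position after $t$ layers. Table ℓ has $T_\ell=N^\ell m^{\ell-1}$ entries. Put $k=25K^2m$ and $\omega=k/(mN)\le1/2$.

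**Resampling the tables.** We start with independent uniform tables and replace each by $k$ copies, beginning with $Z_1$. At stage ℓ we have copies $Z_j^1,\dots,Z_j^k$ for each $j<\ell$, and single tables $Z_\ell,\dots,Z_K$. For $a\in[k]^{\ell-1}$, write
$$Z^a=(Z_1^{a_1},\dots,Z_{\ell-1}^{a_{\ell-1}},Z_\ell,\dots,Z_K).$$
We maintain two properties, both clear at stage 1.

- **(a)** Each $Z^a$ is uniformly distributed.
- **(b)** Almost surely, for every $u$ and every $t\le\ell-1$, the state $s_t(u;Z^a)$ depends on $a$ only through $a_1,\dots,a_t$.

Let $Y_\ell$ consist of all the copies made so far, the tables $Z_{>\ell}$, and the states $s_t(u;Z^a)$ for all $u$, all $a$ and all $t\le\ell-1$. To pass to stage $\ell+1$, draw $Z_\ell^1,\dots,Z_\ell^k$ independently from the law of $Z_\ell$ given $Y_\ell$.

Each pair $(Y_\ell,Z_\ell^i)$ has the same law as $(Y_\ell,Z_\ell)$. This preserves (a). It also shows that every copy reproduces the states recorded in $Y_\ell$, which gives (b) for $t\le\ell-1$. For $t=\ell$, property (b) is vacuous.

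**The conditioning reveals little.** Since $Z_\ell$ is independent of $Z_{>\ell}$,
$$I(Z_\ell;Y_\ell)\le H(Y_\ell\mid Z_{>\ell}).$$
The right side is zero for $\ell=1$. For $\ell\ge2$, we describe $Y_\ell$ by three lists, using the identity $k^{\ell-j}T_j=\omega^{\ell-j}T_\ell$.

1. The copies made so far. These take at most $\sum_{j<\ell}kT_j\log m\le2\omega T_\ell\log m$ bits.
2. The states of all tokens in each block $j<\ell$, in all layers and for all $a$. By causality, the states in block $j$ depend on $a$ only through $a_j,\dots,a_{\ell-1}$. They take at most $\sum_{j<\ell}k^{\ell-j}T_jGKS\le2\omega T_\ell GKS$ bits.
3. The register of the last position just after it scans block ℓ in layer $t+1$, for all $u$, all $a$ and all $t\le\ell-2$. This register is a function of $s_t(u;Z^a)$ and $Z_{\ge\ell}$. By (b), it does not depend on $a_{\ell-1}$. Since $k^{\ell-2}\le T_\ell/m$, these registers take at most $KN^Kk^{\ell-2}S\le T_\ell KS/N$ bits.

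Lists 2 and 3 determine all the recorded states, by induction on $t$. Indeed, to obtain $s_{t+1}$ we continue the scan from the stored register through blocks $\ell-1,\dots,1$ and then through $s_t$. Consequently
$$\frac{I(Z_\ell;Y_\ell)}{T_\ell}\le2\omega(\log m+GKS)+\frac{KS}N=O\Big(\frac{K^3G}{W^2}\Big)\le\frac1W .$$
By (5) and Cauchy–Schwarz,
$$\frac1{T_\ell}\sum_v\mathbb E\,\varepsilon_{Y_\ell}(v)\le W^{-1/2}.\tag{6}$$

**The addresses are nearly uniform.** Given the copies at stage ℓ, let $P_\ell$ be the law of the address $(u_{\le\ell},d_{<\ell})$ when $u$ and $a$ are uniform. Let $\Delta_\ell$ be its total variation distance from uniform. Then $\Delta_1=0$.

Let $f_v$ be the empirical law of $Z_\ell^1(v),\dots,Z_\ell^k(v)$. We have
$$P_{\ell+1}(v,u_{\ell+1},d)=P_\ell(v)\,f_v(d)/N .$$
So $\Delta_{\ell+1}-\Delta_\ell$ is at most the uniform average, over $v$, of the distance of $f_v$ from uniform. The empirical law of $k$ independent samples on $m$ points is within $\frac12\sqrt{m/k}=1/(10K)$ of their common law in expectation. Together with (6), this gives
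$$\mathbb E\,\Delta_{\ell+1}\le\mathbb E\,\Delta_\ell+W^{-1/2}+\frac1{10K}.$$

**Conclusion.** At stage $K$, choose $u$ and $a$ uniformly and independently of everything else. By (a), the instance $(u,Z^a)$ is uniform. The network's output and the address $v$ in the last table are both determined by $(Y_K,u,a)$. Given these, the output equals $Z_K(v)$ with probability at most $1/m+\varepsilon_{Y_K}(v)$. The success probability is therefore at most
$$\frac1m+\mathbb E\,\Delta_K+W^{-1/2}\le\frac1m+\frac K{\sqrt W}+\frac1{10}<\frac12 .\qquad∎$$
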